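\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathptmx}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE \bf Decentralized Safety Control of Trace-Closed Plants
with Polynomially Competitive Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much communication supervisors need to enforce a regular
prefix-closed specification through a tree of coordinators. Every event is
observed by some supervisor, communication is instantaneous, and an executed
event costs the price of the highest coordinator involved in it. We construct
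one deterministic finite-state protocol that enforces the specification
exactly. If the plant is trace-closed, as every modular plant is, then on every
run the protocol costs at most a polynomial factor more than any other correct
protocol, up to an additive constant. The other protocol may have infinite
memory and may be designed for that run. The factor is polynomial in the numbers
of supervisors, events, and states of the minimal generator, for every tree and
all prices. For disjoint local alphabets, a suitable tree competes in the same
sense with all point-to-point protocols on any connected network. Examples show
that the factor cannot be sublinear in the number of states, that fixed
coordinator alphabets achieve no finite factor, and that the assumption on the
plant cannot be dropped.
\end{abstract}

\section{Introduction}
Local supervisors that do not communicate can achieve a specification only if it
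is coobservable~\cite{RW92}. Other specifications require an exchange of
information~\cite{WvS96,BL00}, and a long-standing question is how to keep this
exchange small~\cite{vS04}.

Komenda and Masopust~\cite{KM14} proposed to organize the exchange as a
hierarchy. Supervisors are divided into groups, and coordinator alphabets are
extended from the top down until the specification becomes conditionally
decomposable. An event is then announced only in the group that needs it. The
choice is static: once an event is in a coordinator alphabet, all its
occurrences are communicated. Finding a smallest extension is
NP-hard~\cite{KMvS15}. The later development~\cite{KM17} is also static and
mentions dynamic observations as future work.

Finer policies select transitions instead of events. The algorithms
of~\cite{RLL03,WLL08} compute selections that are minimal under inclusion,
and~\cite{R08} minimizes an asymptotic measure of communication. These criteria
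do not compare what is spent on a given run with what that run requires. Indeed,
a policy that is silent on one run may be forced to communicate all the time on
another.

In this paper we ask for a single protocol that is nearly as cheap as every
other protocol on every run. We construct one for all regular prefix-closed
specifications and all hierarchies, assuming that every event is observed by
some supervisor and that communication is reliable and instantaneous. It keeps
the top-down structure of~\cite{KM14}, but replaces the coordinator alphabets by
contracts that are revised during the run. It is correct in every plant. It is
competitive, with a polynomial factor independent of the prices of the
coordinators, against all protocols that are correct in a trace-closed plant
(Theorem~\ref{main}). Such plants include the modular over-approximations used
in~\cite{KM14}. If the specification is a product of generators and this product
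is minimal, the factor is polynomial even in the \emph{sum} of their sizes.

The result also bears on the choice of the groups. For disjoint local alphabets
and any connected network, a hierarchy read off from the link prices is
polynomially competitive against all point-to-point protocols, under the same
assumptions (Theorem~\ref{network}). The polynomials have high degree and have
not been optimized.

Several ideas come from elsewhere. Our protocols are a form of Zielonka's
asynchronous automata~\cite{Z87}. Efficient constructions of these on trees and
tree-like architectures~\cite{KrM13,LMP26} assume that the synchronizations are
fixed and already suffice for the language. Here they must be chosen and paid
for. Comparison on every input is competitive analysis~\cite{ST85}, which has
been applied to the sharing of read/write data~\cite{KMRS88,BFR95}. Local
constraints that permit silent operation appear in the demarcation and
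homeostasis protocols for databases~\cite{BG94,Roy15}. Our tokens resemble the
credits used in file caching~\cite{Y02}. We know of no earlier competitive bound
for arbitrary regular specifications.

\section{Existential results of dynamic coordination}\label{sec:ex}
We first fix the model. The set of words over a finite alphabet $A$ is $A^*$,
and $\eps$ is the empty word. Plants and specifications are nonempty
prefix-closed languages. For generators, the synchronous product $\|$, and
controllability, see~\cite{CL08}.

The specification $K=K_1\|\cdots\|K_d\subseteq A^*$ is given by generators of
its factors, where $d=1$ is allowed. In each generator, add self-loops for the
events outside its alphabet, and direct all missing transitions to a common
absorbing state $\bot$. Let $Q$ consist of $\bot$ and the disjoint union of the
state sets, let $m=|Q|$, and let $Q_0$ be the set of initial states. Writing
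$q\cdot s$ for the state reached from $q$ by $s$, we have
\[
  K=\{s\in A^*\mid q\cdot s\neq\bot \text{ for all } q\in Q_0\}.
\]
The presentation is \emph{reduced} if $q\cdot s=q\cdot s'$ for all $q\in Q_0$
whenever $s,s'\in K$ have the same continuations in $K$. This says that the
accessible product of the generators is minimal. In particular, the minimal
generator of $K$ is a reduced presentation.

There are $n\ge2$ supervisors. Supervisor $i$ observes $A_i$, and
$A=\bigcup_iA_i$. A \emph{hierarchy} is a tree with root $\rho$ whose leaves are
the supervisors. Its inner nodes, the \emph{coordinators}, have at least two
children each, so there are fewer than $n$ of them. We write $u\le v$ if $u$
lies in the subtree of $v$, and $v^+$ for the parent of $v$. The \emph{group} of
$v$ is the set of leaves $i\le v$.

Each event $a$ has a \emph{home} $h(a)$. This is a node, usually the least one,
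whose group contains all supervisors that observe $a$. Each node has an integer
\emph{price} $w(v)$. Prices are zero at leaves, positive at coordinators, and
nondecreasing towards the root.

\begin{definition}[Protocol]\label{protocol}
A \emph{protocol} $\Pi$ gives each supervisor a possibly infinite set of memory
states and an initial one. For every event $a$ and node $v\ge h(a)$, it maps the
memories of the group of $v$ to one of three answers: \emph{accept}, together
with new memories for this group; \emph{reject}; or, if $v\ne\rho$, \emph{pass}.
An event $a$ is offered to $h(a),h(a)^+,\dots$ until it is accepted or rejected.
Only acceptance changes memories. The accepting node is the \emph{level} of this
occurrence of $a$.

The language $L(\Pi)$ consists of the words accepted letter by letter. For
$s\in L(\Pi)$, $\cost_\Pi(s)$ is the sum of the prices of the levels of its
letters. The protocol \emph{implements} $K$ in a plant $L$ if $L\cap L(\Pi)=K$.
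\end{definition}

If $K$ is controllable with respect to $L$, such a protocol never rejects an
uncontrollable event that the plant can execute. As in~\cite{KM14}, a
controllable event is assumed to be disabled by supervisors that observe it.

\begin{rem}\label{static}
The two-level scheme of~\cite{KM14} is a protocol whose levels depend on the
event only. Events of the high-level coordinator alphabet are passed to the
root, and the remaining events of a group coordinator alphabet are passed to
that coordinator. An event is accepted if all supervisors of the group enable
it. Shared events are coordinator events there, and they are charged here as
well. Disabled events do not occur and are not charged; see
Remark~\ref{refusals} for the other convention.
\end{rem}

A plant $L$ is \emph{trace-closed} if $uabu'\in L$ implies $ubau'\in L$ whenever
$h(a)$ and $h(b)$ are incomparable. Every product $\|_{i=1}^nL_i$ with
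$L_i\subseteq A_i^*$ is trace-closed, since no $A_i$ contains two such events.

\begin{problem}[Competitive communication]\label{prob}
Let $L\supseteq K$ be trace-closed. Find a finite-state protocol $\Pi^*$
implementing $K$ in $L$, and constants $C$ and $C'$, such that
\[
  \cost_{\Pi^*}(s)\le C\cost_\Pi(s)+C'
\]
for all $s\in K$ and all protocols $\Pi$ implementing $K$ in $L$.
\hfill$\triangleleft$
\end{problem}

We begin by describing the least cost at which a given run can be executed. A
\emph{schedule} of $s=a_1\cdots a_t\in K$ is a sequence of nodes
$\ell_k\ge h(a_k)$, $k=1,\dots,t$. Its cost is $\sum_kw(\ell_k)$. Any set
$J\subseteq\{1,\dots,t\}$ of positions is partially ordered by the transitive
closure of the pairs $k<k'$ in $J$ for which $\ell_k$ and $\ell_{k'}$ are
comparable in the tree. An \emph{ideal} is a downward closed subset of $J$. We
read linearizations as words over $A$.

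\begin{definition}[Admissible schedule]
A state $y$ is \emph{confluent} on $J$ if, for every ideal of $J$, all
linearizations of that ideal lead from $y$ to the same state. A schedule is
\emph{admissible} if every $q\in Q_0$ is confluent on $\{1,\dots,t\}$. The least
cost of an admissible schedule of $s$ is denoted by $\opt(s)$.
\end{definition}

The schedule with all levels equal to $\rho$ is admissible. Under an admissible
schedule, every linearization of $\{1,\dots,t\}$ leads from $q\in Q_0$ to
$q\cdot s\ne\bot$, and hence belongs to $K$.

\begin{theorem}\label{offline}
Let the presentation of $K$ be reduced, and let $L\supseteq K$ be trace-closed.
For every $s\in K$, $\opt(s)$ is the minimum of $\cost_\Pi(s)$ over the
protocols $\Pi$ that implement $K$ in $L$.
\end{theorem}
\begin{proof}
Let $\Pi$ implement $K$ in $L$. Consider $uabu'\in K$ in which the displayed $a$
and $b$ have incomparable levels. They read and write disjoint sets of memories.
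Thus $\Pi$ accepts $ubau'$ with the same levels and the same final memories. The
homes of $a$ and $b$ are incomparable too, so the two words have the same
continuations in $L$. Hence $ubau'\in K$, and the two words have the same
continuations in $K$.

Take the levels used by $\Pi$ on $s$ as a schedule. Any two linearizations of a
finite partial order are connected by swaps of adjacent incomparable elements.
Therefore all linearizations of $\{1,\dots,t\}$, and so those of every ideal,
lie in $K$ and are accepted with the scheduled levels. By the same argument, two
linearizations of one ideal have the same continuations in $K$. Since the
presentation is reduced, the schedule is admissible. Thus
$\opt(s)\le\cost_\Pi(s)$.

Conversely, fix an admissible schedule. Supervisor $i$ keeps a pointer into the
list of positions $k$ with $i\le\ell_k$. Node $v$ accepts $a$ if all pointers of
its group show the same position $k$, with $a_k=a$ and $\ell_k=v$. These
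pointers then advance. The executed positions always form an ideal, so the
executed word is in $K$. Every other event is passed to the root, which recovers
the ideal from the pointers and the current states by confluence. The root
rejects the event if it leaves $K$. Otherwise it accepts and switches to a mode
in which it keeps the current states and decides all further events. This
protocol has language $K$ and follows the schedule on $s$.
\end{proof}

\section{Constructive results of dynamic coordination}\label{sec:con}
The protocol in the last proof depends on $s$. We now construct one protocol
$\Pi^*$ for all runs. This section uses neither the plant nor the assumption
that the presentation is reduced. Put
\begin{equation}\label{constants}
  M=nm^2(|A|+1),\quad \gamma=48n^4M,\quad \Lambda=26n^3\gamma .
\end{equation}
Until the end of the proof of Theorem~\ref{construction}, assume that
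\begin{equation}\label{sep}
  w(v^+)\ge\Lambda w(v)\quad\text{for every coordinator } v\ne\rho .
\end{equation}
When a coordinator $v$ is understood, we write
\[
  \beta=2n\,w(v),\qquad \Theta=12n^4w(v),
\]
so that $4M\Theta=\gamma\,w(v)$. All choices below are resolved by a fixed
order.

The idea is as follows. A coordinator gives its children contracts under which
their events commute, so that it need not learn their order. Keeping a contract
may force a child to communicate internally. The child then collects claims that
name the clauses responsible. When they are worth the price of the coordinator,
it reports them. The coordinator uses each claim to move one token, and the
tokens determine the next contracts. A token absorbs at most one claim from each
child and produces at most one claim for the next level. This is what prevents
the loss from multiplying along the tree.

\subsection{Contracts and boards}
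A \emph{fact} is a pair $(z,b)$ with $z\in Q$ and $b\in A\cup\{\eps\}$. It
\emph{entails} the facts $(z,b)$, $(z,\eps)$, and $(z\cdot b,\eps)$. A
\emph{claim} is a pair $(y,\varphi)$, where $y\in Q$ and $\varphi$ is a fact or
the symbol $\sharp$, which stands for a failure to commute. A word $x$
\emph{exhibits} the claims $(y,(y\cdot x',b))$, where $y\in Q$,
$b\in A\cup\{\eps\}$, and $x'b$ is a prefix of $x$. It \emph{respects} a set $F$
of claims if it exhibits none of them.

\begin{definition}[Contract]
For a set $F$ of claims, let $Y(F)=\{y\mid(y,\sharp)\in F\}$. We call $F$ a
\emph{contract} if $\eps$ respects $F$ and the first component of every claim in
$F$ belongs to $Y(F)$.
\end{definition}

Let $v$ be a coordinator with children $c_1,\dots,c_r$ and contract $F$. It
keeps a \emph{board} for each $y\in Y(F)$. A board has a \emph{base state} $q$
and a \emph{cell} $(j,\varphi)$ for each \emph{layer} $j=1,\dots,r$ and each
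fact $\varphi$. A cell is open or closed and holds some number of \emph{tokens}.
The boards of $v$ have at most $M$ cells in total. Let $O_j$ be the set of facts
open in layer $j$, and let $O_0=\{(q,\eps)\}$. The cells $(j,(q,\eps))$ are the
\emph{sources}.

A cell $(j',\psi)$, and each token in it, \emph{supports} the cell $(j,\varphi)$
of the same board if $j'\le j$ and $\psi$ entails $\varphi$. This relation is
reflexive and transitive, and a cell supports at most $3n$ cells. Boards will
always satisfy:
\begin{itemize}
\item[(B1)] The sources are open, and so is every cell supported by an open
cell.
\item[(B2)] If $(j,(z,b))$ holds a token, then $(z,\eps)\in O_j$.
\item[(B3)] No cell holds more than $2\Theta$ tokens.
\end{itemize}
The board of $y$ is \emph{settled} if, in addition:
\begin{itemize}
\item[(B4)] Every closed cell holds fewer than $\Theta$ tokens.
\item[(B5)] Every open cell other than a source is supported by at least $\beta$
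tokens.
\item[(B6)] There is no $\varphi\in O_r$ with $(y,\varphi)\in F$.
\end{itemize}
A \emph{fresh} board has no tokens, and only its sources are open.

A fact $(z,a)$ and a claim $(z,\psi)$ with the same first component \emph{yield}
\begin{itemize}
\item the fact $(z',ab)$, if $\psi=(z',b)$ and $\eps\in\{a,b\}$;
\item the symbol $\sharp$, if $\psi=\sharp$, or if $\psi=(z',b)$ and
$z'\cdot ab\ne z'\cdot ba$.
\end{itemize}
In the remaining case they yield nothing.

The boards define a set $F_j$ for each child $c_j$. A claim $\kappa$ belongs to
$F_j$ if, on the board of some $y$, there is $\varphi\in O_{j-1}$ such that
$\varphi$ and $\kappa$ yield either $\sharp$, or a fact $(z',b)\notin O_j$ with
$(z',\eps)\in O_j$. One such pair $(y,\varphi)$ is chosen as the \emph{reason}
for $\kappa$. The set $Y(F_j)$ consists of the states occurring in the sets
$O_{j-1}$. Moreover, $(z,a)\in O_{j-1}$ and $(z,(z,\eps))$ yield $(z,a)$, which
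is in $O_j$ by (B1). Hence $F_j$ is a contract.

\begin{lem}\label{commute}
Let $p$ respect $F_j$, and let $(z,a)\in O_{j-1}$ on some board. Then
$(z\cdot p',b)\in O_j$ for every prefix $p'b$ of $p$ with $b\in A\cup\{\eps\}$.
Moreover, $(z\cdot p,a)\in O_j$ and $z\cdot ap=z\cdot pa$.
\end{lem}
\begin{proof}
By (B1), $(z,\eps)\in O_{j-1}\subseteq O_j$. Suppose that
$(z\cdot p',\eps)\in O_j$ and that $p'b$ is a prefix of $p$ with $b\in A$. The
claim $(z,(z\cdot p',b))$ is not in $F_j$. With $(z,\eps)$ it yields
$(z\cdot p',b)$, so this fact is in $O_j$, and so is $(z\cdot p'b,\eps)$. With
$(z,a)$ it does not yield $\sharp$, so $z\cdot p'ab=z\cdot p'ba$. Induction
gives the first statement and lets us move $a$ through $p$.

Finally, $(z,a)$ and the claim $(z,(z\cdot p,\eps))\notin F_j$ yield
$(z\cdot p,a)$. Since $(z\cdot p,\eps)\in O_j$, this fact is in $O_j$.
\end{proof}

Let $p_j$ respect $F_j$ for $j=1,\dots,r$. For $0\le j\le r$, define a map on
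all facts by
\[
  g_j(z,b)=(z\cdot p_{j+1}\cdots p_r,\,b).
\]
Repeated use of Lemma~\ref{commute} shows that, for $(z,b)\in O_j$,
\begin{equation}\label{through}
\begin{gathered}
  g_j(z,b)\in O_r,\\
  z\cdot b\,p_{j+1}\cdots p_r=z\cdot p_{j+1}\cdots p_r\,b .
\end{gathered}
\end{equation}

\subsection{The protocol}
Every node has an \emph{outbox}, which is a multiset of claims. To \emph{emit} a
token as a claim is to destroy the token and add the claim to the outbox. A
coordinator uses three operations.

\emph{Processing} a claim $\kappa\in F_j$ with reason $(y,\varphi)$ acts on the
board of $y$. If $\varphi=(q,\eps)$, create a token. Otherwise, take a token
that supports $(j-1,\varphi)$. If $\varphi$ and $\kappa$ yield $\sharp$, emit
this token as $(y,\sharp)$. If they yield a fact $\psi$, put it into $(j,\psi)$.
By the definition of $F_j$, this cell is closed and (B2) is preserved.

\emph{Shifting} by words $(p_1,\dots,p_r)$ that respect $F_1,\dots,F_r$ acts on
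every board. Replace $q$ by $q\cdot p_1\cdots p_r$ and $O_j$ by $g_j(O_j)$, and
move the tokens of each cell $(j,\varphi)$ to $(j,g_j(\varphi))$. If a cell of
the board of $y$ now has more than $2\Theta$ tokens, emit each surplus token as
$(y,\sharp)$.

Shifting preserves (B2) and (B3). It also preserves (B1). Indeed,
$g_{j-1}(z,b)=g_j(z\cdot p_j,b)$, so $g_{j-1}(O_{j-1})\subseteq g_j(O_j)$ by
Lemma~\ref{commute}, and $g_j(O_j)$ is closed under entailment
by~(\ref{through}). By (B2) and Lemma~\ref{commute}, a shift can be computed
from the states $z\cdot p_j$ with $z\in Y(F_j)$. The words themselves are not
needed.

\emph{Settling} repeatedly applies the first applicable rule of the following
list, until none applies.
\begin{itemize}
\item[(R1)] If a closed cell holds at least $\Theta$ tokens, open every cell
that it supports.
\item[(R2)] If $\varphi\in O_r$ on the board of $y$, $(y,\varphi)\in F$, and
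some token supports $(r,\varphi)$, emit that token as $(y,\varphi)$.
\item[(R3)] If an open cell other than a source is supported by fewer than
$\beta$ tokens, close every cell that supports it and discard their tokens.
\end{itemize}
Settling \emph{for an event $a$ of the child $c_i$} uses one more rule.
\begin{itemize}
\item[(R4)] If the word $a$ exhibits a claim of the set $F_i$ defined by the
current boards, process that claim.
\end{itemize}
The rules preserve (B1)--(B3). For (R3), use the transitivity of support and the
fact that sources support only sources. When (R4) is applied, (R1) and (R3) are
not applicable. Hence the required token exists and the receiving cell has fewer
than $\Theta$ tokens.

A \emph{session} of a node $v$ starts at the beginning of the run and after each
event accepted strictly above $v$. At its start, $v$ receives the contract $F$
defined by the boards of its parent and empties its outbox. If $v$ is a
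coordinator, it takes a fresh board with base state $y$ for every $y\in Y(F)$.
Sessions are thus started from the top down. The root has a single session, with
the contract
\[
  \{(q,\sharp),\,(q,(\bot,\eps))\mid q\in Q_0\}.
\]
The \emph{session word} $x$ of $v$ is the word of events accepted at nodes
$u\le v$ since the start of the session. A leaf stores $y\cdot x$ for
$y\in Y(F)$. The data of a coordinator are stored by all members of its group.

When an event $a$ is offered to $v$, the node performs a \emph{round}. For a
coordinator, $p_1,\dots,p_r$ denote the session words of its children before
$a$.
\begin{enumerate}
\item If $xa$ exhibits a claim of $F$, the root rejects. Any other node adds
copies of this claim to its outbox until it has $w(v^+)$ elements, and passes.
If $xa$ respects $F$, a leaf updates its states and accepts, and a coordinator
continues.
\item If $h(a)=v$, replace the board of each $y$ by a fresh board with base
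state $y\cdot xa$, and go to step~6. Otherwise, let $c_i$ be the child that
passed $a$.
\item Process all claims in the outboxes of the children.
\item Shift by $(p_1,\dots,p_r)$. On every board, with its new base state $q$,
create tokens in $(i,(q,a))$ until this cell holds at least $\Theta$ of them.
Settle for the event $a$ of $c_i$.
\item Shift by the tuple with $a$ in place $i$ and $\eps$ elsewhere, and settle.
\item If $v\ne\rho$ and the outbox has at least $w(v^+)$ elements, pass.
Otherwise accept. The root discards its outbox.
\end{enumerate}
In step~3, the outbox of $c_i$ is the one with which it passed. Passing does not
change memories, but $v$ can recompute this outbox from the memories of its
group. Thus the construction fits Definition~\ref{protocol}.

\begin{lem}\label{correct}
The following hold in every session of a node $v$ with contract $F$.
\begin{enumerate}
\item[(i)] The session word $x$ respects $F$, and the memories of the group
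determine $y\cdot x$ for all $y\in Y(F)$.
\item[(ii)] Every round is well defined, terminates, and leaves the boards
settled. It emits at most $\gamma\,w(v)$ tokens.
\item[(iii)] The outbox contains only claims of $F$. If $v\ne\rho$, it has at
most $2w(v^+)$ elements, and at least $w(v^+)$ when $v$ passes.
\end{enumerate}
In particular, $L(\Pi^*)=K$.
\end{lem}
\begin{proof}
For leaves this is immediate. Let $v$ be a coordinator, assume the lemma for its
children, and use induction along the session. The initial boards are settled
because $\eps$ respects $F$.

(i) Write $x=x_0x'$, where $x_0$ is empty or ends with the last event accepted
at $v$. By step~1, $x_0$ respects $F$. The board of $y$ has base state
$q=y\cdot x_0$, and $x'$ is an interleaving of words $p_j$ that respect $F_j$.
We show by induction on $|x'|$ that $x$ respects $F$ and
\begin{equation}\label{state}
  y\cdot x=q\cdot p_1\cdots p_r .
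\end{equation}
Suppose that $b$ is appended to $p_j$, and put $z=q\cdot p_1\cdots p_j$.
Lemma~\ref{commute} gives $(z,b)\in O_j$. The second line of~(\ref{through})
proves~(\ref{state}) for $xb$. The first line gives $(y\cdot x,b)\in O_r$, and
hence $(y\cdot xb,\eps)\in O_r$. By (B6), $xb$ respects $F$. Finally,
$q\cdot p_1\cdots p_{j-1}\in Y(F_j)$ for each $j$, so~(\ref{state}) can be
evaluated from the memories.

(ii) Only steps 3--5 need an argument. Step~3 does not change the open cells,
and hence does not change the contracts $F_j$. It processes at most
$2r\,w(v)\le\beta$ claims. By (B5), the required tokens exist. By (B4) and
$\beta\le\Theta$, (B3) is preserved. The shift in step~4 is legitimate by (i)
for the children, and it makes $q=y\cdot x$.

Consider the tokens of $(i,(q,a))$ during the settling in step~4. Rule (R2)
takes none of them, since $xa$ respects $F$. Rule (R3) neither discards them nor
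closes their cell, since there are at least $\beta$ of them. Rule (R4) takes
tokens only from layers below $i$. So this cell is open whenever (R4) is
applied. Consequently, the reason used in (R4) never has $\varphi=(q,\eps)$, and
settling creates no tokens.

Each use of (R2) or (R4) destroys a token or moves it to a higher layer, so
there are finitely many such uses. The number of closed cells with at least
$\Theta$ tokens decreases under (R1) and can increase only under (R4), by one.
So (R1) is used finitely often. The same follows for (R3), which closes an open
cell. Thus both settlings terminate. After the first, $a$ respects $F_i$, so the
shift in step~5 is legitimate.

When no rule applies, (B4) and (B5) hold. If $\varphi\in O_r$ and
$(y,\varphi)\in F$, then $(r,\varphi)$ is not a source, because $xa$ respects
$F$. It is then supported by a token, and (R2) applies. Hence (B6) holds too.
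The round involves at most $2M\Theta+\beta+m\Theta\le\gamma\,w(v)$ tokens.

(iii) Every claim added to the outbox is in $F$. Between events, the outbox has
fewer than $w(v^+)$ elements. A round either fills it to $w(v^+)$ elements or
adds at most $\gamma\,w(v)\le w(v^+)$.

A word respects the contract of the root exactly if it is in $K$. By (i),
$L(\Pi^*)\subseteq K$. Only the root rejects, and only events that leave $K$, so
equality holds.
\end{proof}

\subsection{The cost of the protocol}
Fix $s=a_1\cdots a_t\in K$ and an admissible schedule $\ell$ of cost $\opt(s)$.
We count over all rounds performed for the letters of $s$, including those that
end by passing. For a coordinator $v$, let
\begin{itemize}
\item $N_v$ and $E_v$ be the numbers of tokens that it creates and emits,
respectively;
\item $S_v$ be the number of its sessions;
\item $H_v$ and $T_v$ be the numbers of positions $k$ with $h(a_k)=v$ and with
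$\ell_k=v$, respectively.
\end{itemize}
The copies added in step~1 are not counted as emissions. The next lemma says
that tokens pay for the communication and that few of them are wasted.

\begin{lem}\label{flow}
For every coordinator $v$ and every coordinator $c$ with $c^+=v$,
\begin{align}
 N_v&\le(1+1/n)\bigl(E_v+\gamma\,w(v)(S_v+H_v)\bigr),\label{f1}\\
 E_c&\le N_v+2w(v)(S_v+H_v).\label{f2}
\end{align}
Moreover,
\begin{equation}\label{f3}
 \cost_{\Pi^*}(s)\le n\sum\nolimits_vN_v+\opt(s).
\end{equation}
\end{lem}
\begin{proof}
An \emph{arrival} is the placing of a token into a cell other than by a shift.
Successive arrivals of a token are in increasing layers, so there are at most
$nN_v$ arrivals. Shifts map open cells to open cells, and (R3) empties the cells
that it closes. Hence a token that lies in an open cell cannot lie in a closed
cell again before its next arrival.

Charge each use of (R1) to the latest arrivals of $\Theta$ tokens of its closed
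cell. No arrival is charged twice, so (R1) is used at most $nN_v/\Theta$ times.
A fresh board has no open cells besides its $r$ sources, and a shift does not
increase the number of open cells. Each use of (R1) opens at most $3n$ cells.
Thus (R3) is used at most $3n^2N_v/\Theta$ times. It discards at most
$3n^2\beta N_v/\Theta=N_v/(2n)$ tokens in total.

Any other token is emitted, is lost in step~2, or remains at the end of a
session or of the run. The last two cases account for at most
$2M\Theta(S_v+H_v)$ tokens. Since $(1-1/(2n))^{-1}\le1+1/n$, we
obtain~(\ref{f1}).

Processing a claim of $F_j$ uses a token that is new or lies below layer $j$,
and destroys it or puts it into layer $j$. Hence at most $N_v$ claims of each
child are processed. A claim emitted by $c$ is processed when the session of $c$
ends, unless this happens by step~2 at $v$, by the end of a session of $v$, or
by the end of the run. There are at most $S_v+H_v$ such occasions, and each
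loses at most $2w(v)$ claims. This proves~(\ref{f2}).

If $v$ accepts an event whose home is not $v$, it processes at least $w(v)$
claims. The events accepted at $v$ therefore cost at most $nN_v+w(v)H_v$.
Finally, $\sum_vw(v)H_v\le\opt(s)$, because $\ell_k\ge h(a_k)$.
\end{proof}

We now compare the emitted claims with the schedule $\ell$, which the protocol
does not know. Consider a session of a node $v$ that starts after position
$\tau_0\ge0$. Its \emph{horizon} $\tau_1$ is the first position $k>\tau_0$ with
$\ell_k>v$, or $t+1$ if there is none. Its \emph{window} is
\[
  J=\{k\mid\tau_0<k<\tau_1,\ h(a_k)\le v\}.
\]
Every $k\in J$ has $\ell_k\le v$. The window may extend beyond the end of the
session.

A claim $(y,\varphi)$ is \emph{true} on a set of positions if $y$ is not
confluent on it, or if some linearization of it exhibits the claim. An emission
is \emph{faulty} if it takes place at a position before the horizon and its
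claim is not true on the window. Let $D_v$ be the number of faulty emissions of
$v$, which is zero for leaves. A claim added in step~1 before the horizon is
true, since $xa$ is a prefix of the window read in its original order.

\begin{lem}\label{faulty}
For every coordinator $v$ with children $c_1,\dots,c_r$,
\[
  D_v\le\sum\nolimits_{j=1}^rD_{c_j}+2\gamma\,w(v)(S_v+T_v).
\]
\end{lem}
\begin{proof}
Fix a session of $v$, with $\tau_0$, $\tau_1$, and $J$ as above. Only boards of
states $y$ that are confluent on $J$ can make faulty emissions. For such a $y$,
we first describe the facts that the schedule can produce.

Let $\tau_0\le\tau<\tau_1$. Take the last position in $(\tau_0,\tau]$ with
$\ell_k=v$, or $\tau_0$ if there is none. Take the first such position in
$(\tau,\tau_1)$, or $\tau_1$ if there is none. The positions of $J$ strictly
between these two split into sets $B_1,\dots,B_r$, where $k\in B_j$ if
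$\ell_k\le c_j$. Different sets $B_j$ are mutually incomparable. Put
$B_j^\tau=\{k\in B_j\mid k\le\tau\}$. A session of $c_j$ that starts after
$\tau$ has the window $B_j\setminus B_j^\tau$.

Let $I_j$ be an ideal of $B_j$ for each $j$. Together with the positions of $J$
up to the first of the two positions chosen above, they form an ideal of $J$. By
confluence, this ideal leads from $y$ to a well-defined state
$[I_1,\dots,I_r]$. For $0\le j\le r$, let $X_j(\tau)$ consist of all facts
\[
  \bigl([I_1,\dots,I_j,B_{j+1}^\tau,\dots,B_r^\tau],\,b\bigr),
\]
where $I_1,\dots,I_j$ are arbitrary ideals, and $b$ is $\eps$ or the letter of a
minimal element of $B_{j'}\setminus I_{j'}$ for some $j'\le j$. These sets have
three properties.

(a) We have $X_0(\tau)=\{(y\cdot x,\eps)\}$, where $x$ is the word of $J$ up to
$\tau$. The sets $X_j(\tau)$ increase with $j$ and are closed under entailment.
If $\varphi\in X_r(\tau)$, then $(y,\varphi)$ is true on $J$. All of this is
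immediate from the definition.

(b) Let $\tau\le\tau'<\tau_1$, and let no $k\in(\tau,\tau']$ have $\ell_k=v$.
Define the maps $g_j$ by the words $p_j$ of $B_j\cap(\tau,\tau']$. Then
$g_j(X_j(\tau))=X_j(\tau')$. Indeed, $g_j$ replaces $B_{j'}^\tau$ by
$B_{j'}^{\tau'}$ for all $j'>j$.

(c) If $(z,a)\in X_{j-1}(\tau)$ and $(z,\psi)$ is true on
$B_j\setminus B_j^\tau$, then they yield nothing or a fact of $X_j(\tau)$. To
see this, write $z=[I_1,\dots,I_{j-1},B_j^\tau,\dots,B_r^\tau]$, with ideals
that witness $(z,a)\in X_{j-1}(\tau)$. Every linearization of an ideal $I$ of
$B_j\setminus B_j^\tau$ leads from $z$ to
\[
  z'=[I_1,\dots,I_{j-1},B_j^\tau\cup I,B_{j+1}^\tau,\dots,B_r^\tau].
\]
So $z$ is confluent on $B_j\setminus B_j^\tau$. Hence $\psi=(z',b)$ for some
$I$, where $b$ is $\eps$ or the letter of a minimal element of
$B_j\setminus(B_j^\tau\cup I)$. If $\eps\in\{a,b\}$, then
$(z',ab)\in X_j(\tau)$. Otherwise $a$ and $b$ extend the ideals of different
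children, and $z'\cdot ab=z'\cdot ba$ by confluence of $y$.

We now define a potential. Let the \emph{reference time} $\tau$ be $\tau_0$ at
the start of the session. In a round at position $k<\tau_1$, it becomes $k-1$ at
the shift of step~4, and it becomes $k$ at the shift of step~5 or in step~2. A
cell $(j,\varphi)$ is \emph{good} if $\varphi\in X_j(\tau)$. The \emph{weight}
of a good cell is $2\Theta$, and the weight of any other cell is its number of
tokens. Let $\Psi$ be the total weight on the boards of confluent states. Then
$0\le\Psi\le2M\Theta$. By (a), sources are good, and good cells support only
good cells.

Consider a round at position $k<\tau_1$ that gets past step~1 and begins with
reference time $\tau$. Call it \emph{quiet} if no position in $(\tau,k]$ is
scheduled at $v$. In a quiet round $h(a_k)\neq v$, and the horizons of the
children's sessions exceed $k$. So each claim processed in step~3 is true on the
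child's window or comes from a faulty emission of the child. A claim processed
by (R4) is true on $B_i\setminus B_i^{k-1}$, whose first position is $k$.

For an operation of a quiet round on the board of a confluent state, let
$\Delta$ be the change of $\Psi$ plus the number of faulty emissions made. We
show that $\Delta\le1$ when a faulty emission of a child is processed, and
$\Delta\le0$ in all other cases.

\emph{Processing.} Placing or emitting the token contributes at most one. If the
token is taken from a cell that is not good, its removal contributes $-1$. If it
is new or is taken from a good cell, the fact $\varphi$ of the reason is in
$X_{j-1}$ at the reference time. For a true claim, (c) then shows that the token
enters a good cell, and $\Delta=0$.

\emph{Creation in step~4.} The cell $(i,(q,a_k))$ is good at the reference time
$k-1$, so $\Delta=0$.

\emph{Rules (R1)--(R3).} Rules (R1) and (R3) emit nothing and do not increase
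$\Psi$. If (R2) takes its token from a good cell, the emitted claim is true
by~(a). Otherwise $\Psi$ decreases by one.

\emph{Shifting.} Both shifts use the words described in~(b). Fix a cell after
the shift, and let $e$ be the number of tokens moved into it. By (B3), the old
weights of its preimages sum to at least $e$. If $e>2\Theta$, its new weight
plus the number of tokens emitted from it equals $e$. If $e\le2\Theta$, nothing
is emitted from it, and its new weight is $e$ unless it is good. If it is good,
then by~(b) it has a good preimage, of weight $2\Theta$. Summing over the cells
gives $\Delta\le0$.

The intervals $(\tau,k]$ of different rounds of $v$ are disjoint. Hence, over
all sessions, at most $T_v$ of the rounds considered are not quiet. Each of them
emits at most $4M\Theta$ tokens and raises $\Psi$ by at most $2M\Theta$. Each
session starts with $\Psi\le2M\Theta$, and each emission of a child is processed
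at most once. Therefore
\[
  D_v\le\sum\nolimits_jD_{c_j}+6M\Theta\,T_v+2M\Theta\,S_v ,
\]
which implies the lemma.
\end{proof}

\begin{theorem}\label{construction}
For every presentation of a regular prefix-closed language $K$ and every
hierarchy, there is a protocol $\Pi^*$ with $L(\Pi^*)=K$ such that, for all
$s\in K$,
\[
  \cost_{\Pi^*}(s)\le\Lambda^2\bigl(\opt(s)+w(\rho)\bigr),
\]
where $\Lambda=1248\,n^8m^2(|A|+1)$. Each supervisor stores
$O(nM\log(\Lambda w(\rho)))$ bits, and an event is handled in time polynomial in
$n$, $m$, $|A|$, and $w(\rho)$.
\end{theorem}
\begin{proof}
First assume~(\ref{sep}). Put $W=\cost_{\Pi^*}(s)$ and
\[
  Z=\opt(s)+w(\rho)+W/\Lambda .
\]
Every session of a coordinator $v$ except the first is started by an event that
costs at least $\Lambda w(v)$. Thus $w(v)S_v\le w(\rho)+W/\Lambda$. Both
$w(v)T_v$ and $w(v)H_v$ are at most $\opt(s)$. Hence
\[
  w(v)(S_v+T_v)\le Z,\qquad w(v)(S_v+H_v)\le Z .
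\]

The window of the root is $\{1,\dots,t\}$. Since $\ell$ is admissible, no claim
in the contract of the root is true. So every emission of the root is faulty.
Summing Lemma~\ref{faulty} over the tree gives
\[
  E_\rho=D_\rho\le2n\gamma Z .
\]
By~(\ref{f1}) and~(\ref{f2}),
\begin{align*}
  N_\rho&\le(1+1/n)(2n+1)\gamma Z,\\
  N_c&\le(1+1/n)(N_{c^+}+2\gamma Z)
\end{align*}
for every coordinator $c\neq\rho$. A path of the tree contains fewer than $n$
coordinators, so
\[
  N_v\le(1+1/n)^n\,4n\gamma Z\le12n\gamma Z
\]
for all $v$. Now~(\ref{f3}) gives $W\le13n^3\gamma Z=\Lambda Z/2$, that is,
\begin{equation}\label{sepbound}
  W\le\Lambda\bigl(\opt(s)+w(\rho)\bigr).
\end{equation}

For arbitrary prices, round the price of every coordinator up to a power of
$\Lambda$. Merge each coordinator into its parent if their rounded prices agree,
and move the homes accordingly. The new hierarchy satisfies~(\ref{sep}). Its
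protocol is a protocol of the old hierarchy, in which the merged nodes always
pass, and it costs no more at the old prices.

Comparable nodes remain comparable after merging. An admissible schedule
therefore stays admissible, since its order can only grow. Thus $\opt(s)$ and
$w(\rho)$ increase by a factor of at most $\Lambda$, and~(\ref{sepbound}) gives
the stated bound.

A supervisor stores the data of at most $n$ nodes. For each, these are $O(M)$
states, flags, and counters, of $O(\log(\Lambda w(\rho)))$ bits each. The
termination argument in Lemma~\ref{correct} bounds the number of operations in a
round by a polynomial in $M$ and the number of tokens.
\end{proof}

\section{Decentralized supervisory control with competitive communication}
\label{sec:dec}
We now return to Problem~\ref{prob}, and then consider networks on which no
hierarchy is prescribed.

\subsection{Communication through a given hierarchy}
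\begin{theorem}\label{main}
Let $K$ be a regular prefix-closed language with a reduced presentation, and fix
a hierarchy. The finite-state protocol $\Pi^*$ implements $K$ in every plant
that contains $K$. If $\Pi$ is any protocol that implements $K$ in a
trace-closed plant, then
\[
  \cost_{\Pi^*}(s)\le\Lambda^2\bigl(\cost_\Pi(s)+w(\rho)\bigr)
  \quad\text{for all } s\in K .
\]
\end{theorem}
\begin{proof}
The first statement follows from $L(\Pi^*)=K$. By Theorem~\ref{offline},
$\opt(s)\le\cost_\Pi(s)$. Apply Theorem~\ref{construction}.
\end{proof}

Since the bound holds on each run, it also holds in expectation under every
distribution on runs, and the protocol need not know the distribution. If the
plant is regular and the specification is not controllable, the theorem can be
applied to the minimal generator of the supremal controllable sublanguage. The
closed loop is then the centralized optimum.

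\begin{rem}
The protocol can be put in the product form used in~\cite{KM14}. Refine $a$ into
events $(a,v,\mu)$, where $\mu$ is a tuple of memories of the group of $v$ for
which $a$ is accepted at $v$. For $i\le v$, give supervisor $i$ a transition on
$(a,v,\mu)$ from $\mu_i$ to its new memory. The synchronous product of these
local generators simulates $\Pi^*$, and forgetting $v$ and $\mu$ maps its
language bijectively onto $K$.
\end{rem}

\begin{rem}\label{refusals}
Suppose that any event may be requested at any time, and that refused requests
are charged too and may change memories. For each $a$, add an event $\bar a$
with the same home. In the minimal generator of $K$, let $\bar a$ be a self-loop
exactly where $a$ is undefined, and call the resulting language $K'$. Request
sequences correspond bijectively to words of $K'$. A protocol that answers all
requests correctly gives a protocol with language $K'$ and the same costs.
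Conversely, $\Pi^*$ for $K'$ answers a request for $a$ by offering $a$ and
$\bar a$ together up the tree until one is accepted. So Theorem~\ref{main} holds
in this setting for the minimal generator, with $|A|$ doubled.
\end{rem}

\subsection{Construction of a hierarchy for a given network}
Let the alphabets $A_i$ be pairwise disjoint. Let the supervisors be the
vertices of a connected graph whose links have positive integer prices. In a
\emph{network protocol}, an event of $A_i$ starts a finite deterministic
exchange of messages at supervisor $i$. Another supervisor takes part only after
it receives a message. The exchange ends before the next event and either
accepts the event or rejects it, in which case no memory changes. Memories and
messages may be of any size. An accepted event costs the sum of the link prices
of its messages.

\begin{theorem}\label{network}
Let the local alphabets be pairwise disjoint, and let the regular prefix-closed
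language $K$ have a reduced presentation. On every connected network there is a
finite-state network protocol $\Pi^\circ$ with language $K$, which operates
through a hierarchy determined by the network alone, such that
\[
  \cost_{\Pi^\circ}(s)\le2n^2\Lambda^2\bigl(\cost_\Pi(s)+w_{\max}\bigr)
\]
for all $s\in K$ and all network protocols $\Pi$ that implement $K$ in a
trace-closed plant. Here $w_{\max}$ is the largest link price.
\end{theorem}
\begin{proof}
We use single-linkage clustering. For $\theta\ge0$, take the connected
components formed by the links of price at most $\theta$. The distinct vertex
sets so obtained, ordered by inclusion, form a hierarchy. Let $w(v)$ be the
least $\theta$ for which $v$ is a component, so that $w(\rho)\le w_{\max}$. The
home of an event is the leaf that observes it.

Run $\Pi$ on $s$, and schedule each event at the least node that contains all
participants of its exchange. The participants are connected by the links used,
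so the price of this node is at most the cost of the event. Events with
incomparable levels have disjoint sets of participants. The first two paragraphs
of the proof of Theorem~\ref{offline} therefore apply, and
$\opt(s)\le\cost_\Pi(s)$.

Let $\Pi^\circ$ simulate $\Pi^*$. The group of a coordinator $u$ has a spanning
tree with links of price at most $w(u)$. Along it, the observer of an event
collects the memories of the group with at most $2(n-1)$ messages. An event
accepted at $v$ is offered to at most $n-1$ coordinators $u\le v$, and at most
$n-1$ further messages distribute the new memories. It thus costs at most
$2n^2w(v)$. Theorem~\ref{construction} completes the proof.
\end{proof}

\subsection{Examples}
Both examples have two supervisors and one coordinator of price one. All events
are controllable. The first shows that the factor must depend on the
specification.

\begin{proposition}\label{lower}
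For every $k\ge1$ there is a specification whose minimal generator has $k+1$
states and for which every solution of Problem~\ref{prob} with $L=A^*$, even
with infinite memory, has $C\ge k+1$.
\end{proposition}
\begin{proof}
The states are $0,\dots,k$, and $0$ is initial. For $j=1,\dots,k$, event $a_j$
leads from $0$ to $j$, and event $e$ leads from $j$ to $0$. Event $b_j$ is a
self-loop at every state except $j$, and event $c$ is a self-loop at $0$. The
home of $a_j$ and $e$ is supervisor~1, that of $b_j$ is supervisor~2, and that
of $c$ is the coordinator.

Let $\Pi$ implement $K$. After a word leading to $0$, it cannot accept both
$a_j$ and $b_j$ at leaves, since it would then accept the continuation $a_jb_j$.
Build a run in stages. In each stage, for $j=1,\dots,k$, append $a_je$ or $b_j$,
choosing one whose first event $\Pi$ accepts at the coordinator. Then append
$c$. A stage costs $\Pi$ at least $k+1$.

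No stage contains both $a_j$ and $b_j$. If every event is scheduled at its home,
the state reached by an ideal therefore depends only on its events of
supervisor~1. This schedule is admissible and costs one per stage. Apply
Theorem~\ref{offline} and let the number of stages grow.
\end{proof}

The case $k=1$ shows that fixed coordinator alphabets achieve no finite factor.
The same holds for any policy that fixes a level for each transition of the
generator. Such a policy must communicate $a_1$ or $b_1$ at state $0$. It then
pays at least $t$ on $(a_1e)^t$ or on $b_1^t$, whereas $\opt$ is zero on both
runs. The protocol $\Pi^*$ has bounded cost on both.

The example also explains why shared events are charged. If the occurrences of
$c$ were free, the runs in the proof would have optimal cost zero, and no
protocol would be competitive. A plant that is not trace-closed can synchronize
the supervisors for free in the same way.

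\begin{proposition}\label{impossible}
There are regular languages $K\subseteq L$, with disjoint local alphabets, such
that every $s\in K$ has cost zero under some protocol implementing $K$ in $L$,
while every such protocol has unbounded cost on $K$.
\end{proposition}
\begin{proof}
Let $A_1=\{a,c_1\}$ and $A_2=\{b,c_2\}$, with homes at the leaves. Let $L$ and
$K$ be the prefix closures of $(\{a,b,ab\}c_1c_2)^*$ and $(\{a,b\}c_1c_2)^*$,
respectively. Each factor ending in $c_1c_2$ is a stage. At the start of a
stage, a correct protocol cannot accept both $a$ and $b$ at leaves. Hence some
run costs it at least one per stage.

Given $s\in K$, let each supervisor record its own events and accept them as
long as its record stays a prefix of its projection of $s$. Any other event is
passed. A word of $L$ is determined by its two projections, so the coordinator
can decide correctly. Once it accepts an event, it decides all later ones. The
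only way to leave $K$ within $L$ is to execute $a$ and $b$ in the same stage.
These are not both accepted at leaves, because no stage of $s$ contains both.
Thus the protocol implements $K$ in $L$, and $s$ costs zero.
\end{proof}

\section{Concluding remarks}
For regular prefix-closed specifications and trace-closed plants, coordination
with revisable contracts communicates within a polynomial factor of what each
run requires, up to an additive constant. The factor does not depend on the
prices or on the shape of the hierarchy. A large gap remains between the upper
bound $O(n^{16}m^4|A|^2)$ and the linear lower bound. We have counted exchanges
and not bits, and we have not treated communication delays or events that no
supervisor observes.

\end{document}
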